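# Instrumental Variables with Treatment-Induced Selection: A Short Proof of the Exact Bias

Claude

*Autonomous unpublished manuscript*

> Selecting on a consequence of the treatment biases instrumental variables (IV) estimation. Elwert and Segarra [2020] found the exact bias in linear normal models by applying a theorem on truncated multivariate normal distributions to the model's covariance matrix. This note gives a short, self-contained proof in two steps. First, regressing the instrument and the outcome on the treatment shows that the gap between IV and OLS is inversely proportional to the variance of the treatment. The constant can be read off from the unselected population. Second, a one-dimensional calculation gives that variance. The argument covers truncation and covariate adjustment together, and its first step applies to any selection rule that depends only on the treatment and independent noise.

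## 1. Introduction

An instrument that is valid in a population can be invalid in a sample selected on the treatment. The treatment is a common effect of the instrument and the unobserved confounder, so conditioning on one of its descendants makes the two dependent (Pearl 2000; Swanson et al. 2015). Early assessments of the resulting bias relied on simulation (Gkatzionis and Burgess 2018; Hughes et al. 2019). Elwert and Segarra [2020], henceforth ES, obtained exact formulas. Their main result, ES Proposition 2, gives the bias under sample truncation.

Their proof, the only one I know in the literature, has two costs. First, it imports the moments of a multivariate normal vector truncated by a hyperplane (Tallis 1965). Second, it builds a $5\times5$ covariance matrix from the reduced form of the model, applies the Tallis correction, and simplifies a ratio of its entries. The classical selection formula of Pearson [1903] can replace the Tallis theorem. Even then, one must find the covariances of the selection variable with the instrument, the treatment, and the outcome, and then correct both the numerator and the denominator of the IV ratio.

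This note avoids both costs by regressing on the *treatment* instead of the selection variable. The proof uses no matrices and no formula for truncated covariances. It never computes the covariance of the selection variable with the instrument or the outcome, and the whole effect of selection reduces to one variance.

The ingredients have a long history. That selection on a regressor preserves slopes and residual covariances is due to Pearson [1903], with extensions by Aitken [1934] and Lawley [1943]. Hunter, Schmidt, and Le [2006] use this idea to correct correlations when selection on a third variable acts entirely through the predictor. The variance of a truncated normal variable is a textbook calculation. What I add is the application to the gap between IV and OLS, where the validity of the instrument before selection supplies the only unknown constant.

Sections 2–4 fix the model and notation. Section 5 states the main result and then recovers the other propositions of ES, correcting one misprint. Section 6 concludes. The complete proof of the main result is in Appendix 7.1.

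## 2. Causal Model

The baseline graph has the edges $Z\to T\to Y$, $T\leftarrow U\to Y$, and $T\to S$. Here $Z$ is the instrument, $T$ the treatment, $Y$ the outcome, $U$ an unobserved confounder, and $S$ the selection variable. The structural equations are

$$
T=\pi Z+\delta_1U+\varepsilon_T,\qquad S=\gamma T+\varepsilon_S,\qquad Y=\beta T+\delta_2U+\varepsilon_Y. \tag{1}
$$

As in ES, the variables $Z,U,\varepsilon_T,\varepsilon_S,\varepsilon_Y$ are independent centered normals, scaled so that $Z,U,T,S,Y$ have unit variance.

The proofs use one property of the multivariate normal distribution: two subvectors are independent if all covariances between them vanish.

## 3. Instrumental Variables

Assume throughout that the instrument is relevant, $\pi\ne0$. In model (1), the error $\delta_2U+\varepsilon_Y$ has covariance $0$ with $Z$ and covariance $\delta_1\delta_2$ with $T$. Without selection, the IV and OLS estimators therefore converge to

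$$
\beta_{IV}=\frac{\operatorname{Cov}(Z,Y)}{\operatorname{Cov}(Z,T)}=\beta,\qquad
\beta_{OLS}=\frac{\operatorname{Cov}(T,Y)}{\operatorname{Var}(T)}=\beta+\delta_1\delta_2. \tag{2}
$$

## 4. Selection Bias: Qualitative Analysis

*Truncation* keeps the units with $S\ge s_0$. *Adjustment* computes the estimand in each stratum $S=s$ and averages over $s$. A star marks moments conditional on $S\ge s_0$ or on $S=s$, as appropriate:

$$
\beta^*_{IV}=\frac{\operatorname{Cov}^*(Z,Y)}{\operatorname{Cov}^*(Z,T)},\qquad
\beta^*_{OLS}=\frac{\operatorname{Cov}^*(T,Y)}{\operatorname{Var}^*(T)}.
$$

Under truncation, these ratios are the probability limits of the estimators, by the law of large numbers for the retained units. Under adjustment, they will turn out not to depend on $s$, so averaging leaves them unchanged. The denominators must be nonzero for the estimands to exist. In model (1), this rules out only adjustment with $|\gamma|=1$.

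In the baseline graph, $S$ is connected to the other variables only through $T$. Selection therefore changes the distribution of $T$ but leaves the distribution of $(Z,Y)$ given $T$ intact. This suggests expressing the bias in terms of $T$.

## 5. Selection Bias: Quantitative Analysis

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function, and put

$$
\lambda=\frac{\phi(s_0)}{1-\Phi(s_0)},\qquad
\psi=\begin{cases}\lambda(\lambda-s_0)&\text{under truncation,}\\ 1&\text{under adjustment.}\end{cases}
$$

### 5.1 Selection Through the Treatment Alone

**Proposition 1** (main result; ES Propositions 1 and 2). *In model (1), under truncation or adjustment,*

$$
\beta^*_{IV}=\beta-\delta_1\delta_2\,\frac{\psi\gamma^2}{1-\psi\gamma^2},\qquad \beta^*_{OLS}=\beta+\delta_1\delta_2 .
$$

The two steps of the proof (Appendix 7.1) establish

$$
\beta^*_{IV}=\beta_{OLS}-\frac{\delta_1\delta_2}{v},\qquad\text{where } v=\operatorname{Var}^*(T), \tag{3}
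$$

and

$$
v=1-\psi\gamma^2. \tag{4}
$$

Intuitively, IV subtracts a correction from OLS, and the correction is exactly right when $v=1$. Selection shrinks $v$, so IV overcorrects.

**Corollary 1.** *In model (1), the causal effect is a weighted average of the two estimands under selection:*

$$
\beta=v\,\beta^*_{IV}+(1-v)\,\beta^*_{OLS},\qquad 0<v\le1 .
$$

This rearrangement of (3) gives the three comparisons in ES. First, IV and OLS lie on opposite sides of $\beta$ (ES Corollary 2). Second, the IV bias has magnitude $|\delta_1\delta_2|(1-v)/v$. It is at least as large under adjustment as under truncation, because $\psi\le 1$ (ES Corollary 1). Third, when $\delta_1\delta_2\ne0$, IV is no more biased than OLS exactly when $v\ge\frac12$, that is, when $\psi\gamma^2\le\frac12$.

The first step of the proof does not depend on the form of the selection rule.

**Corollary 2.** *In model (1), let the retention indicator $R$ be any function of $T$ and of noise independent of $(Z,T,Y)$, with $\Pr(R=1)>0$. Then (3) holds among the retained units, with $v=\operatorname{Var}(T\mid R=1)$.*

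For illustration, Gkatzionis and Burgess [2018, Table 1] simulate logistic selection with intercept zero and $\delta_1\delta_2=\frac12$. For logistic slopes $1$ and $2$, numerical integration gives $v\approx0.829$ and $0.633$. Equation (3) then gives biases of $-0.103$ and $-0.290$. Their simulated medians are $-0.103$ and $-0.289$.

The next result, proved in Appendix 7.3, links the two procedures in every linear normal model.

**Proposition 2** (ES Proposition 3). *Let $(Z,T,Y,S)$ be standardized and jointly normal, with $\operatorname{Cov}(Z,T\mid S)\neq0$. As $s_0\to\infty$, the IV estimand under truncation converges to the IV estimand under adjustment.*

### 5.2 Selection on a Mediator

Now let $S$ affect $Y$, and let a further independent standard normal variable $W$ confound this effect. Keeping all variables standardized, replace the last two equations of (1) by

$$
S=\gamma T+\delta_3W+\varepsilon_S,\qquad Y=\beta T+\tau S+\delta_2U+\delta_4W+\varepsilon_Y. \tag{5}
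$$

**Proposition 3** (ES Proposition 4 and its extension to a confounded mediator). *In model (5), each of $\beta^*_{IV}$ and $\beta^*_{OLS}$ equals its value in Proposition 1 plus*

$$
\gamma\tau\,\frac{1-\psi}{1-\psi\gamma^2}-\gamma\delta_3\delta_4\,\frac{\psi}{1-\psi\gamma^2}.
$$

Both estimands shift by the same amount because $Z$ is related to $S$ and $W$ only through $T$. The proof is in Appendix 7.2.

### 5.3 Selection on the Treatment and the Confounder

Finally, again with standardized variables, replace the equation for $S$ in (1) by

$$
S=\gamma T+\delta_3U+\varepsilon_S. \tag{6}
$$

**Proposition 4** (ES Proposition 5, corrected). *In model (6),*

$$
\beta^*_{IV}=\beta-\frac{\psi\gamma\delta_2(\gamma\delta_1+\delta_3)}{1-\psi\gamma(\gamma+\delta_1\delta_3)},
$$

$$
\beta^*_{OLS}=\beta+\frac{\delta_1\delta_2\left[1-\psi(\gamma^2+\gamma\delta_1\delta_3+\delta_3^2)\right]-\psi\gamma\delta_2\delta_3}{1-\psi(\gamma+\delta_1\delta_3)^2}.
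$$

The proof is in Appendix 7.2. The IV formula agrees with ES. In the OLS formula, the arXiv version of ES prints the denominator as $1-\psi\gamma(\gamma+\delta_1\delta_3)^2$, which has an extra factor $\gamma$.

To check this, take $\beta=\gamma=0$ and $\pi=\delta_1=\delta_2=\delta_3=\frac12$, and adjust for $S$. Then $\operatorname{Cov}(T,Y\mid S)=\frac3{16}$ and $\operatorname{Var}(T\mid S)=\frac{15}{16}$. The OLS estimand is $\frac15$, whereas the printed formula gives $\frac3{16}$.

## 6. Conclusion

When selection acts through the treatment alone, it leaves OLS unchanged and divides the gap between IV and OLS by the share of treatment variance that remains. The exact bias, the bounds on the causal effect, and the ranking of the estimators all follow from this fact. In that model, a sensitivity analysis needs to specify only the remaining share of variance, whatever the selection mechanism.

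## 7. Appendix

### 7.1 Proof of the Main Result (Proposition 1)

*Step 1: the gap between IV and OLS.* Let $b=\beta+\delta_1\delta_2$, and regress $Z$ and $Y$ on $T$ in the full population:

$$
Z=\pi T+Z',\qquad Y=bT+Y'.
$$

The residuals are uncorrelated with $T$. They are also uncorrelated with $\varepsilon_S$, which enters none of $Z,T,Y$. By normality, $(Z',Y')$ is independent of $(T,S)$. After conditioning on $S$, the pair therefore remains independent of $T$ and keeps its covariance $c=\operatorname{Cov}(Z',Y')$. With $v=\operatorname{Var}^*(T)$,

$$
\beta^*_{OLS}=\frac{bv}{v}=b,\qquad \beta^*_{IV}=\frac{\pi bv+c}{\pi v}=b+\frac{c}{\pi v}.
$$

The same equations hold without selection, where $v=1$ and the IV estimand is $\beta$ by (2). Hence $c/\pi=\beta-b=-\delta_1\delta_2$, which proves (3).

*Step 2: the variance.* Under adjustment, $\operatorname{Var}^*(S)=0=1-\psi$. Under truncation, the functions $s\phi(s)$ and $(s^2-1)\phi(s)$ have antiderivatives $-\phi(s)$ and $-s\phi(s)$. Thus $E^*[S]=\lambda$ and $E^*[S^2]=1+s_0\lambda$, and again $\operatorname{Var}^*(S)=1-\psi$.

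The residual $T-\gamma S$ has variance $1-\gamma^2$. It is uncorrelated with $S$, hence independent of $S$. Therefore

$$
v=\gamma^2(1-\psi)+(1-\gamma^2)=1-\psi\gamma^2 .
$$

This is (4). Substituting it into (3) gives the proposition. $\square$

*The corollaries.* Under truncation, $\lambda>0$, $\lambda=E^*[S]>s_0$, and $\operatorname{Var}^*(S)>0$, so $0<\psi<1$. Under adjustment, $\psi=1$ and $|\gamma|<1$. In both cases $0<v\le1$, as Corollary 1 asserts.

In Corollary 2, $(Z',Y')$ is independent of $(T,R)$, so Step 1 applies with $R$ in place of $S$. Here $v>0$ because $T$ has a density given $R=1$.

### 7.2 Proof of the Remaining Bias Expressions (Propositions 3 and 4)

For the extensions, Step 2 is applied to two variables at once. Let $A,B,S$ be jointly normal, and write $A=a_1S+A'$ and $B=a_2S+B'$, where $a_1=\operatorname{Cov}(A,S)$ and $a_2=\operatorname{Cov}(B,S)$. The pair $(A',B')$ is independent of $S$, so $\operatorname{Cov}^*(A,B)=a_1a_2(1-\psi)+\operatorname{Cov}(A',B')$. Since $\operatorname{Cov}(A,B)=a_1a_2+\operatorname{Cov}(A',B')$, this yields Pearson's formula,

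$$
\operatorname{Cov}^*(A,B)=\operatorname{Cov}(A,B)-\psi\operatorname{Cov}(A,S)\operatorname{Cov}(B,S). \tag{7}
$$

At $\psi=1$ the right side is the partial covariance. Stratifying on $S$ and entering $S$ as a linear covariate thus give the same probability limits.

*Proof of Proposition 3.* Write $Y=Y_0+D$, where $Y_0=\beta T+\delta_2U+\varepsilon_Y$ and $D=\tau S+\delta_4W$. Both estimands are linear in the outcome. The contribution of $Y_0$ is given by Proposition 1, with $\delta_3W+\varepsilon_S$ as the shock to $S$. That proof never used $\operatorname{Var}(Y)=1$.

The residual $Z-\pi T$ is uncorrelated with, hence independent of, $(T,S,W)$. So $\operatorname{Cov}^*(Z,D)=\pi\operatorname{Cov}^*(T,D)$ and $\operatorname{Cov}^*(Z,T)=\pi v$. Consequently $D$ contributes $\operatorname{Cov}^*(T,D)/v$ to both estimands. By (7),

$$
\operatorname{Cov}^*(T,D)=\gamma\tau(1-\psi)-\psi\gamma\delta_3\delta_4 .
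$$

Dividing by $v=1-\psi\gamma^2$ finishes the proof. $\square$

*Proof of Proposition 4.* In model (6), $\operatorname{Cov}(Z,S)=\pi\gamma$. Put

$$
\rho=\operatorname{Cov}(T,S)=\gamma+\delta_1\delta_3,\qquad \eta=\operatorname{Cov}(U,S)=\gamma\delta_1+\delta_3 .
$$

Since $\varepsilon_Y$ is independent of $(Z,T,S)$, equation (7) gives

$$
\beta^*_{IV}-\beta=\delta_2\frac{\operatorname{Cov}^*(Z,U)}{\operatorname{Cov}^*(Z,T)}=-\frac{\delta_2\psi\gamma\eta}{1-\psi\gamma\rho},\qquad
\beta^*_{OLS}-\beta=\delta_2\frac{\operatorname{Cov}^*(T,U)}{\operatorname{Var}^*(T)}=\frac{\delta_2(\delta_1-\psi\rho\eta)}{1-\psi\rho^2}.
$$

The stated forms follow from $\rho\eta=\delta_1(\gamma^2+\gamma\delta_1\delta_3+\delta_3^2)+\gamma\delta_3$. $\square$

### 7.3 Proof of Adjustment as the Limit of Truncation (Proposition 2)

By (7), $\beta^*_{IV}$ is a ratio of two affine functions of $\psi$. Its denominator is nonzero at $\psi=1$, where the ratio equals the adjusted estimand. It therefore suffices to show that $\psi\to1$ as $s_0\to\infty$.

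For $s\ge s_0>0$ and $x\ge0$, we have $\phi(s+x)\le e^{-s_0x}\phi(s)$. Integrating over $s\ge s_0$ gives $\Pr(S-s_0>x\mid S\ge s_0)\le e^{-s_0x}$. Hence

$$
0\le1-\psi=\operatorname{Var}^*(S)\le E^*\!\left[(S-s_0)^2\right]\le\int_0^\infty 2x\,e^{-s_0x}\,dx=\frac{2}{s_0^2}\longrightarrow0 .\qquad\square
$$
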